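# Nash equilibria in state-coupled stochastic games: compression, learning, and tight sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a Nash equilibrium (NE) of a general-sum stochastic game whose $n$ agents interact only through the state. The transition may depend arbitrarily on the joint action. Each agent's reward depends on the current state, its own action and the next state. For $S$ states, a fixed horizon and a fixed number of actions, we show that the minimax number of episodes needed to find an $\epsilon$-NE is

$$\exp\Big(\widetilde\Theta\big(\min\{S,\ \epsilon^{-2}\log S\,\log n\}\cdot\log n\big)\Big).$$

This holds for small $\epsilon$, once $S$ and $n$ exceed fixed polynomials in $1/\epsilon$ and $\log S$. The tilde hides powers of $\log(\log(nS)/\epsilon)$. At constant accuracy and with polynomially many states, the answer is $n^{\widetilde\Theta(\log^2 n)}$. The exponential dependence on the number of agents can therefore be removed, but a polynomial dependence is impossible. The lower bound is unconditional. The upper bound is attained by an online algorithm that runs in quasi-polynomial time, and the sample bound extends to stationary NEs of discounted games.

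## 1 Introduction

In markets, power systems and communication networks, an agent often feels the other agents only through a shared quantity, such as a price or a congestion level. A producer's profit, for example, is determined by its own output and by the price that follows. The rule that turns the joint action into the next price may be complicated and unknown. This payoff structure is standard in the economics of dynamic games [2, 3]. We call a stochastic game (SG, [1]) with this structure *state-coupled*.

For general-sum SGs with $n$ agents and $A$ actions each, the best general guarantee for learning a NE scales with the number $A^n$ of joint actions [4]. An exponential dependence is necessary in the worst case [5, 6, 7]. Song, Mei and Bai [8] asked which general-sum SGs can be solved with a milder dependence on $n$. Most answers either relax the goal to correlated equilibria [8, 9] or align the agents' interests, as in potential games [8, 10, 11] and adversarial team games [12].

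State coupling places no restriction on interests. Indeed, every game becomes state-coupled if the state records the joint action. That reduction needs exponentially many states, so for $S=\mathrm{poly}(n)$ it transfers only a polynomial lower bound. We therefore ask: 1) Do the NEs of state-coupled SGs have a short description? 2) Can such a NE be learned from samples? 3) Is the optimal sample complexity polynomial, exponential, or in between?

**Contributions.** We determine the exponent of the sample complexity in $n$, $S$ and $\epsilon$, up to powers of $\log(\log(nS)/\epsilon)$ (Corollary 1).

We first prove that a distribution on $S$ states can be encoded *continuously* by $\widetilde O(\zeta^{-2}\log S\log J)$ real numbers, so that $J$ given expectations can be recovered to accuracy $\zeta$ (Theorem 1). Continuity allows the code to be used inside a fixed-point argument. It follows that every stage game has an approximate NE described by one code and a small correction (Theorem 2).

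We then give an online algorithm that needs no prior knowledge of rewards or transitions and no reachability assumption (Theorem 3). With a simulator, the same number of samples yields a stationary NE of a discounted SG (Theorem 4).

Finally, we prove a matching lower bound (Theorem 5). It holds for one step, two actions and known rewards. At a small constant accuracy, it rules out $\mathrm{poly}(n)$ sample complexity as soon as $S$ grows with $n$, however slowly.

**Comparison to other works on games with many agents:** Kearns and Mansour [13] compute approximate NEs when payoffs depend on a scalar summary on which every agent has small influence. Cummings et al. [14] treat additive vector summaries with small influence, in time exponential in the dimension. Our summary is a distribution on $S$ states, and we assume neither additivity nor small influence. Games with independent chains [15] have the opposite structure to ours, with coupled rewards and separate dynamics.

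Several of our tools are known.

- Few independent agents can noticeably affect a common signal [16, 17]. Lemma 1 is the mutual-information form of this fact (cf. [18]).
- We evaluate policies by estimating each agent's averaged MDP, as in Zhang, Ren and Li [11]. We explore as in R-max [26] and sparsify by sampling as in [19, 20].
- Turning a Euclidean net into an encoder and a decoder, by random projection and Lipschitz extension, is due to Cohen et al. [21]. The work in Theorem 1 lies in mapping the simplex continuously onto a set that has a small enough Euclidean net.
- A product of two logarithms also bounds the dimension of a symmetric polytope [22] and the list replicability number of a sign matrix [23]. We use neither bound, although our hard instance uses polytopes of the classical kind that nearly attain the first.

Our lower bound hides a path in a vector field, following Hirsch, Papadimitriou and Vavasis [24], whose bound is for deterministic algorithms. The randomized bounds in [5, 7] are $2^{\Omega(d)}$ in dimension $d$, which would lose a factor $\log n$ in our exponent. Chen and Teng [25] prove $(L/c^d)^{d-1}$ at resolution $L$, which is vacuous in our main regime $d\gg\log L$. We therefore prove the bound we need (Lemma 3).

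## 2 Problem setting and preliminaries

An episodic SG has $n\ge3$ agents, a state space $\mathcal S$ of size $S\ge3$, a horizon $H$ and an initial state $s_1$. Each agent has an action set $\mathcal A$ of size $A\ge2$. At step $h$, the joint action $\mathbf a\in\mathcal A^n$ moves the state from $s$ to $s'\sim P_h(\cdot|s,\mathbf a)$.

**Definition 1 (State-coupled SG).** The SG is state-coupled if agent $i$'s reward is a function $r_{i,h}(s,a_i,s')\in[0,1]$. The kernels $P_h$ are arbitrary.

A policy $\pi$ assigns a product distribution $\pi_h(s)\in\Delta(\mathcal A)^n$ to each pair $(h,s)$. We write $V_{i,h}^\pi(s)$ for agent $i$'s expected reward from $(h,s)$ onward. We write $V_{i,h}^{\dagger,\pi}(s)$ for the largest value that agent $i$ can obtain against $\pi_{-i}$.

**Definition 2 ($\epsilon$-Nash equilibrium).** A policy $\pi$ is an $\epsilon$-NE if

$$\texttt{NE-gap}(\pi):=\max_i\big(V_{i,1}^{\dagger,\pi}(s_1)-V_{i,1}^{\pi}(s_1)\big)\le\epsilon .$$

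As in [4, 8], the learner plays episodes, chooses the joint actions, and observes states and rewards. Throughout, $\epsilon,\delta\in(0,1)$, logarithms are natural, and $c,C$ denote positive absolute constants. We set

$$\ell:=\log\big(16H\log(nAS)/\epsilon\big).$$

**Stage games and averaged quantities:** A *stage game* $(P,r,v)$ consists of a kernel $P:\mathcal A^n\to\Delta(\mathcal S)$, rewards $r_i(a,s')\in[0,1]$, and continuation values $v_i(s')\in[0,H-1]$. For a product distribution $x$, let $P(x)$ be the law of the next state. When $x_{-i}$ is fixed, agent $i$ faces the averaged kernel and averaged $Q$-function of [11]:

$$\overline P_i^x(\cdot|a):=P(a,x_{-i}),\qquad \overline Q_i^x(a):=\big\langle \overline P_i^x(\cdot|a),\ r_i(a,\cdot)+v_i\big\rangle\in[0,H].$$

Functions of an action are extended linearly to mixed actions. The regret of agent $i$ is $\mathrm{Reg}_i(x):=\max_a\overline Q_i^x(a)-\overline Q_i^x(x_i)$.

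**Lemma 1 (Total influence).** For every product distribution $x$,

$$\sum_i\sum_a x_i(a)\,\mathrm{TV}\big(\overline P_i^x(\cdot|a),P(x)\big)^2\le\tfrac12\log S .$$

*Proof.* Draw $\mathbf a\sim x$ and $s'\sim P(\mathbf a)$. By Pinsker's inequality, the $i$-th term is at most $\frac12I(a_i;s')$. The actions are independent, so $\sum_iI(a_i;s')\le I(\mathbf a;s')\le\log S$. ∎

## 3 Equilibrium structure for stage games

By Lemma 1, most agents may treat the next-state law $p=P(x)$ as given. Their choices then depend only on the $nA$ numbers $\langle p,r_i(a,\cdot)\rangle$. These numbers can be approximated by replacing $p$ with an empirical distribution of small support. That replacement is discontinuous, however. A small jump can make many agents switch at once and destroy every fixed point. We need a continuous substitute.

### 3.1 Continuous compression of next-state distributions

**Theorem 1 (Continuous compression).** Let $w_1,\dots,w_J\in[0,1]^{\mathcal S}$ with $J\ge2$, and let $\zeta\in(0,1]$. There is a dimension $d$, depending only on $S,J,\zeta$, with

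$$d\le\min\Big\{S,\ C\zeta^{-2}\log S\,\log J\,\log^4(2\log S/\zeta)\Big\},$$

for which the following holds. There are a continuous map $E:\Delta(\mathcal S)\to[-2,2]^d$ and functions $D_1,\dots,D_J:\mathbb R^d\to\mathbb R$, each $1$-Lipschitz in $\|\cdot\|_1$, such that

$$|D_j(E(p))-\langle w_j,p\rangle|\le\zeta\qquad\text{for all }p\text{ and }j.$$

**Proof sketch:** We replace $p$ by a distribution of high entropy with nearly the same expectations, and repeat this $O(\log(2\log S/\zeta))$ times. The final distribution depends continuously on $p$. It can also be described by a random transcript that carries little information about $p$. The possible final distributions therefore have a small net in Hellinger distance. This distance is Euclidean, so a random projection reduces the dimension. The full proof is in Appendix A.

### 3.2 Default profiles and corrections

Fix $\eta\in(0,1]$. Apply Theorem 1 to the $J=nA$ vectors $r_i(a,\cdot)$ with $\zeta=\eta/8$. For $\theta\in\mathbb R^d$, define the *default profile* $\mu^\theta$ by

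$$\mu_i^\theta(a)\propto\exp\big(D_{i,a}(\theta)/\tau\big),\qquad\tau:=\frac{\eta}{4\log A}.$$

A softmax at temperature $\tau$ loses at most $\tau\log A$ against the maximum. Hence, for every $p$,

$$\max_a\langle p,r_i(a,\cdot)\rangle-\big\langle p,r_i(\mu_i^{E(p)},\cdot)\big\rangle\le\tau\log A+2\zeta=\eta/2.\tag{1}$$

Let $\Theta$ be a grid that approximates every point of $[-2,2]^d$ to within $\tau\eta/(nH)$ in $\|\cdot\|_1$. We can take

$$|\Theta|=\lceil 2dnH/(\tau\eta)\rceil^d.\tag{2}$$

The family $\mathcal D(r):=\{\mu^\theta:\theta\in\Theta\}$ does not depend on $P$ or $v$.

**Definition 3 (Correction).** A correction is a tuple $y$ of distributions $y_i$ on $\mathcal A\cup\{\perp\}$, where $\perp$ means "follow the default". Its weight is $|y|:=\sum_iy_i(\mathcal A)$. It turns a profile $\mu$ into the profile

$$\mu[y]_i(a):=y_i(a)+y_i(\perp)\mu_i(a).$$

A correction is $M$-uniform if all its probabilities are multiples of $1/M$.

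We identify deterministic corrections with vectors $b\in(\mathcal A\cup\{\perp\})^n$. The joint law $\mu[y]$ is the mixture of the laws $\mu[b]$ with $b\sim\prod_iy_i$. Set

$$R:=2H^2\eta^{-2}\log S,\qquad M:=\lceil H^2\eta^{-2}\log(8nA)\rceil .$$

We let each agent leave its default just often enough to have regret at most $\eta$. For a profile $x$, put

$$\theta(x):=E(P(x)),\qquad \Delta_i:=\max_a\overline Q_i^x(a)-\overline Q_i^x\big(\mu_i^{\theta(x)}\big),\qquad\lambda_i:=1-\frac{\eta}{\max\{\Delta_i,\eta\}} .$$

Let $\mathcal T(x,v)$ be the set of profiles with components $(1-\lambda_i)\mu_i^{\theta(x)}+\lambda_ix_i^\dagger$, where $x_i^\dagger$ is any mixed action maximizing $\overline Q_i^x$. This set is nonempty and convex. Since $E$ is continuous, $\mathcal T$ has a closed graph.

**Lemma 2.** If $x\in\mathcal T(x,v)$, then $\mathrm{Reg}_i(x)\le\eta$ for all $i$. Moreover, there are $\mu\in\mathcal D(r)$ and a correction $y$ with

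$$|y|\le R,\qquad\sum_i\|\mu[y]_i-x_i\|_1\le\eta/H.$$

*Proof.* The regret equals $(1-\lambda_i)\Delta_i\le\eta$. Let $p=P(x)$ and $\mu^*=\mu^{\theta(x)}$, and define

$$e_i(a):=\big\langle\overline P_i^x(\cdot|a)-p,\ r_i(a,\cdot)+v_i\big\rangle .$$

Then $\overline Q_i^x(a)=\langle p,r_i(a,\cdot)\rangle+\langle p,v_i\rangle+e_i(a)$. If $\lambda_i>0$, then $\Delta_i>\eta$, and (1) gives

$$e_i(x_i^\dagger)-e_i(\mu_i^*)\ge\Delta_i-\eta/2\ge\Delta_i/2.$$

By Jensen's inequality and $1-\lambda_i=\eta/\Delta_i$,

$$\sum_ax_i(a)e_i(a)^2\ge\lambda_ie_i(x_i^\dagger)^2+(1-\lambda_i)e_i(\mu_i^*)^2\ge\lambda_i(1-\lambda_i)\frac{\Delta_i^2}4\ge\frac{\lambda_i\eta^2}{4}.$$

Since $|e_i(a)|\le H\cdot\mathrm{TV}(\overline P_i^x(\cdot|a),p)$, Lemma 1 yields $\sum_i\lambda_i\le R$. Thus $x=\mu^*[y]$ with $|y|\le R$.

Finally, move $\theta(x)$ to a nearest point of $\Theta$. Softmax is $1$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, so each default changes by at most $\eta/(nH)$ in $\|\cdot\|_1$. ∎

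**Theorem 2 (Equilibrium structure).** For every $P$ and $v$, there are $\mu\in\mathcal D(r)$ and an $M$-uniform correction $y$ with $|y|\le2R$ such that $\max_i\mathrm{Reg}_i(\mu[y])\le4\eta$.

The proof is in Appendix B. We call the pairs $(\mu,y)$ of this form *candidates*. There are at most $|\Theta|(nA+1)^{2RM}$ of them.

## 4 Sample-based learning: algorithm and sample complexity

### 4.1 Online learning in episodic games

The algorithm tests a fixed list of profiles at each pair $(h,s)$ that it can reach. It uses the results to evaluate every candidate. Its parameters are

$$\eta=\frac{\epsilon}{12H},\qquad\xi=\frac{\epsilon}{24H^2},\qquad k=\lceil4R+\log(1/\xi)\rceil,\qquad N=HS(nAS+1)\,|\Theta|\,(nA+1)^{k+1},$$

$$m=\big\lceil2\xi^{-2}\big(S+\log(2N/\delta)\big)\big\rceil,\qquad L=\big\lceil3H\epsilon^{-1}\log\big(2(mN+1)/\delta\big)\big\rceil .$$

> **Algorithm 1.** Mark all pairs $(h,s)$ as *open*. Repeat:
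>
> 1. Compute a policy $\pi$ by Steps 2 and 3 below.
> 2. Run $\pi$ for up to $L$ episodes, stopping at the first visit to an open pair.
> 3. If an open pair is reached, play its next scheduled probe (Step 1) and discard the rest of the episode. Otherwise return $\pi$.

**Step 1: probing.** Each open pair collects data in rounds. At the start of a round, let $\widetilde r$ be the reward table of that pair, with previously recorded entries at their true values and all other entries zero. A *probe* is a profile $\mu[b]$ with $\mu\in\mathcal D(\widetilde r)$ and $|b|\le k+1$.

The round plays every probe $m$ times. It records the rewards and the empirical next-state law $\widehat P(\mu[b])$. If it finds no new reward entry, the pair becomes *closed* and keeps the data of this round. Otherwise a new round begins. Each pair has at most $nAS+1$ rounds.

**Step 2: estimation of the averaged kernels.** At a closed pair, for $x=\mu[y]$ with $|y|\le2R$, set

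$$\widehat P_i^x(\cdot|a):=\sum_{b_{-i}:\,|b_{-i}|\le k}\Big(\prod_{j\ne i}y_j(b_j)\Big)\widehat P\big(\mu[(a,b_{-i})]\big).\tag{3}$$

This is a nonnegative vector of total mass at most one.

**Step 3: optimistic planning.** Set $\widehat V_{i,H+1}=0$ and work backward. At an open pair, let $\pi_h(s)$ be uniform and set $\widehat V_{i,h}(s)=H-h+1$. At a closed pair, define

$$\widehat Q_i^x(a):=\big\langle\widehat P_i^x(\cdot|a),\ \widetilde r_i(a,\cdot)+\widehat V_{i,h+1}\big\rangle .$$

Choose a candidate $x$ that minimizes $\max_{i,a}\big(\widehat Q_i^x(a)-\widehat Q_i^x(x_i)\big)$. Set $\pi_h(s)=x$ and $\widehat V_{i,h}(s)=\widehat Q_i^x(x_i)$.

**Theorem 3 (Sample complexity).** Let $d_\star:=\min\{S,\ \ell^4H^2\epsilon^{-2}\log S\log(nA)\}$. In every state-coupled SG, Algorithm 1 returns an $\epsilon$-NE with probability at least $1-\delta$. It uses at most

$$\exp\Big(Cd_\star(\log n+\ell)+CH^4\epsilon^{-2}\log S\,\log(nA)\Big)\log^2(2/\delta)\tag{4}$$

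episodes. Its expected number of real-arithmetic operations is at most

$$\exp\big(C\ell^5H^8\epsilon^{-4}\log S\,\log^2(nAS)\big)\log^2(2/\delta).$$

**Proof sketch:** A correction of weight at most $2R$ rarely moves more than $k$ agents, so (3) is accurate for all candidates at once. By Theorem 2, some candidate has small regret. Optimism at open pairs bounds the value of every deviation, and the stopping rule ensures that $\pi$ itself rarely reaches an open pair. The full proof is in Appendix C.

### 4.2 Stationary equilibria in discounted games

Now let the kernel and rewards be time-independent, with discount factor $\gamma$, and put $H=1/(1-\gamma)$. A simulator returns a next state and the rewards for any chosen $(s,\mathbf a)$.

**Theorem 4.** For every discounted state-coupled SG, a number of simulator calls bounded by (4) suffices to find, with probability at least $1-\delta$, a stationary policy that is an $\epsilon$-NE from every initial state.

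The proof is also in Appendix C. Theorem 4 bounds only the number of samples, and we make no claim about its running time.

### 4.3 A matching lower bound

**Theorem 5 (Lower bound).** Let $H=1$, $A=2$, $\epsilon\le10^{-5}$, $S\ge\epsilon^{-2}$ and $n\ge(\epsilon^{-2}\log S)^{400}$. There are rewards, known to the learner, with the following property. Every randomized algorithm that finds an $\epsilon$-NE with probability at least $1/2$ for every transition kernel needs

$$\exp\Big(c\,\min\big\{S,\ \ell^{-2}\epsilon^{-2}\log S\,\log n\big\}\log n\Big)$$

episodes in the worst case. This remains true if each episode reveals the exact next-state distribution of the joint action played.

**Proof sketch:** We embed a ball of dimension $d\approx\min\{S,\epsilon^{-2}\log S\log n\}$ into the next-state distributions. In any $\epsilon$-NE, the agents' average actions report the current point of the ball to constant accuracy. The kernel reacts to changes of size $n^{-\Omega(1)}$ in this report, although no single agent has noticeable influence. This resolution leaves room to hide a path of length $n^{\Omega(d)}$, and every $\epsilon$-NE reveals its end. The full proof is in Appendices D and E. We have not optimized the constants.

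**Corollary 1.** Fix $H$, $A$ and $\delta=1/3$. Suppose that $\epsilon\le10^{-5}$, $S\ge\epsilon^{-3}$ and $n\ge(\epsilon^{-2}\log S)^{400}$. Put $D=\epsilon^{-2}\log S\log n$. The minimax number of episodes $T^*$ satisfies

$$\Omega\big(\min\{S,\ell^{-2}D\}\log n\big)\ \le\ \log T^*\ \le\ O\big(\min\{S,\ell^4D\}\log n\big).$$

*Proof.* For the lower bound, add duplicate actions and steps with zero reward to the game of Theorem 5. For the upper bound, use $\ell=O(\log n)$ and $\epsilon^{-2}\log S=O(\min\{S,D\})$ in (4). ∎

**Comparison with learning over joint actions:** The general-purpose guarantee is $\widetilde O(H^4S^2A^n/\epsilon^2)$ episodes [4]. For fixed $H$, $A$ and a small fixed $\epsilon$, Corollary 1 gives the following as $n\to\infty$.

| Number of states | Minimax number of episodes |
|---|---|
| $\epsilon^{-3}\le S\le\sqrt{\log n}$ | $n^{\Theta(S)}$ |
| $\log n\le S\le\mathrm{polylog}(n)$ | $n^{\widetilde\Theta(\log n)}$ |
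| $S=n^{\Theta(1)}$ | $n^{\widetilde\Theta(\log^2n)}$ |

**Remark 1.** The lower bound allows full coordination during learning. It therefore also applies to decentralized methods that learn from played episodes, such as sample-based policy gradient and independent $Q$-learning.

## 5 Conclusion and Discussion

We have shown that, at fixed accuracy and horizon, learning a NE of a state-coupled SG has quasi-polynomial sample complexity. The upper and lower bounds identify the exponent in $n$, $S$ and $\epsilon$ up to a factor $O(\ell^6)$. Closing this gap and finding the right dependence on $H$ remain open. Our learner is centralized, although the policies it returns are executed independently. It would be interesting to know whether agents who see only their own rewards can attain the same exponent.

## References

[1] L. Shapley. Stochastic games. *PNAS*, 1953.

[2] E. Green and R. Porter. Noncooperative collusion under imperfect price information. *Econometrica*, 1984.

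[3] D. Fudenberg, D. Levine and E. Maskin. The folk theorem with imperfect public information. *Econometrica*, 1994.

[4] Q. Liu, T. Yu, Y. Bai and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. *ICML*, 2021.

[5] Y. Babichenko. Query complexity of approximate Nash equilibria. arXiv:1306.6686.

[6] X. Chen, Y. Cheng and B. Tang. Well-supported versus approximate Nash equilibria: query complexity of large games. arXiv:1511.00785.

[7] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550.

[8] Z. Song, S. Mei and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184.

[9] C. Jin, Q. Liu, Y. Wang and T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.

[10] S. Leonardos, W. Overman, I. Panageas and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*, 2022.

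[11] R. Zhang, Z. Ren and N. Li. Gradient play in stochastic games: stationary points, convergence, and sample complexity. arXiv:2106.00198.

[12] F. Kalogiannis et al. Efficiently computing Nash equilibria in adversarial team Markov games. arXiv:2208.02204.

[13] M. Kearns and Y. Mansour. Efficient Nash computation in large population games with bounded influence. *UAI*, 2002.

[14] R. Cummings, M. Kearns, A. Roth and Z. S. Wu. Privacy and truthful equilibrium selection for aggregative games. arXiv:1407.7740.

[15] S. R. Etesami. Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains. *SIAM J. Control Optim.*, 2024.

[16] D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *J. Econ. Theory*, 1998.

[17] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econ. Theory*, 2000.

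[18] T. Sugaya and A. Wolitzky. Repeated games with many players. Working paper.

[19] R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[20] Y. Babichenko, S. Barman and R. Peretz. Empirical distribution of equilibrium play and its testing application. arXiv:1310.7654.

[21] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 2022.

[22] T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.

[23] G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408.

[24] M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[25] X. Chen and S.-H. Teng. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088.

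[26] R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

[27] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

[28] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[29] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

## Appendix A. Proof of Theorem 1

For $d=S$, take $E(p)=p$ and $D_j=\langle w_j,\cdot\rangle$. We prove the other bound. Let $W$ be the $2J\times S$ matrix with rows $\pm w_j$, and write $\mathrm{sm}$ for softmax. Set

$$\zeta_0=\frac\zeta{32},\qquad K=\Big\lceil\log_2\frac{2\log S}{\zeta_0^2}\Big\rceil,\qquad\alpha=\frac{K\log S}{\zeta_0},\qquad\beta=\frac{K\log(2J)}{\zeta_0}.$$

### A.1 A continuous chain of regularizations

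Let $q_0=p$. For $k=1,\dots,K$, let $q_k$ minimize over $\Delta(\mathcal S)$ the function

$$F_k(q)=\frac1\beta\log\sum_j\exp\big(\beta[W(q_{k-1}-q)]_j\big)+\frac1\alpha\sum_sq(s)\log q(s).$$

This function is strictly convex in $q$ and jointly continuous in $(q_{k-1},q)$. Hence $q_k$ is unique and depends continuously on $p$. The entropy term forces $q_k$ to have full support, so the first-order condition reads

$$q_k=\mathrm{sm}(\alpha W^\top\lambda_k),\qquad\text{where }\lambda_k:=\mathrm{sm}\big(\beta W(q_{k-1}-q_k)\big).\tag{5}$$

Comparing $q_k$ with $q_{k-1}$ gives

$$\|W(q_{k-1}-q_k)\|_\infty-\frac{\log S}\alpha\le F_k(q_k)\le F_k(q_{k-1})\le\frac{\log(2J)}\beta .$$

Summing over $k$, we obtain

$$\|W(p-q_K)\|_\infty\le2\zeta_0.\tag{6}$$

Let $u(p):=\sqrt{q_K}$, with the square root taken entrywise. This is a Euclidean unit vector.

### A.2 The vectors $u(p)$ have a small net

We use the following fact. Suppose a random vector $\widehat g$ has mean $g$ and satisfies $\mathbb E\,e^{\widehat g_j-g_j}\le e^{B}$ in every coordinate. Then

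$$\mathbb E\,\mathrm{KL}\big(\mathrm{sm}(g)\,\|\,\mathrm{sm}(\widehat g)\big)\le B.\tag{7}$$

Indeed, with $q=\mathrm{sm}(g)$, the divergence equals $\langle q,g-\widehat g\rangle+\log\langle q,e^{\widehat g-g}\rangle$, and Jensen's inequality applies.

We now sample alternately from the two sides of (5), in the manner of randomized fictitious play [27]. Put

$$\rho_l=2^{-l}\log S,\qquad t_l=\lceil\alpha\beta/\rho_{l-1}\rceil,\qquad t_l'=\lceil\alpha^2/\rho_{l-1}\rceil.$$

Let the initial guesses $\widehat q_k^{\,0}$, $0\le k\le K$, be uniform. A *transcript* consists of rounds $l=1,\dots,K$, each with two parts.

1. For each $k=l-1,\dots,K$, draw $t_l$ samples from $q_k$, with empirical law $e_k$. For $k\ge l$, set $\widehat\lambda_k^l=\mathrm{sm}(\beta W(e_{k-1}-e_k))$.
2. For each $k=l,\dots,K$, draw $t_l'$ samples from $\lambda_k$, with empirical law $f_k$. Set $\widehat q_k^{\,l}=\mathrm{sm}(\alpha W^\top f_k)$.

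All draws are independent. Let $\mathbf P_p$ be the law of the transcript. The entries of $W$ lie in $[-1,1]$, so Hoeffding's lemma, (5) and (7) give

$$\mathbb E\,\mathrm{KL}(\lambda_k\|\widehat\lambda_k^l)\le\frac{\beta^2}{t_l},\qquad\mathbb E\,\mathrm{KL}(q_k\|\widehat q_k^{\,l})\le\frac{\alpha^2}{2t_l'}\le\rho_l.\tag{8}$$

The bound $\mathrm{KL}(q_k\|\widehat q_k^{\,0})\le\rho_0$ also holds.

Define a second law $\mathbf Q$ on transcripts. In round $l$, it draws from the guess $\widehat q_k^{\,l-1}$ in place of $q_k$, and from $\widehat\lambda_k^l$ in place of $\lambda_k$. Each guess is a function of earlier draws, so $\mathbf Q$ does not depend on $p$. The arguments of the ceilings in $t_l,t_l'$ are at least one. By the chain rule and (8),

$$\mathrm{KL}(\mathbf P_p\|\mathbf Q)\le(K+1)\sum_{l=1}^K\Big(t_l\rho_{l-1}+\frac{t_l'\beta^2}{t_l}\Big)\le4K(K+1)\alpha\beta .$$

Let $\widehat u=\sqrt{\widehat q_K^{\,K}}$. We have $\|\sqrt q-\sqrt{q'}\|_2^2\le\mathrm{KL}(q\|q')$ and $\rho_K\le\zeta_0^2/2$. By Markov's inequality, the event $\mathcal E_p=\{\|\widehat u-u(p)\|_2\le\zeta_0\}$ has $\mathbf P_p$-probability at least $1/2$. Data processing gives

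$$\mathrm{KL}(\mathbf P_p\|\mathbf Q)\ge\tfrac12\log\big(1/\mathbf Q(\mathcal E_p)\big)-\log2.$$

Therefore, for every $p$,

$$\mathbf Q(\mathcal E_p)\ge e^{-\Gamma},\qquad\Gamma:=8K(K+1)\alpha\beta+2\log2=O(K^4\zeta^{-2}\log S\log J).\tag{9}$$

Call a possible value of $\widehat u$ *heavy* if, under $\mathbf Q$, $\widehat u$ falls within distance $2\zeta_0$ of it with probability at least $e^{-\Gamma}$. By (9), every $u(p)$ is within $\zeta_0$ of a heavy value. Let $\mathcal N$ be a maximal set of heavy values with pairwise distances greater than $4\zeta_0$. Their balls of radius $2\zeta_0$ are disjoint, so $|\mathcal N|\le e^\Gamma$. By maximality, every $u(p)$ is within $5\zeta_0$ of $\mathcal N$.

### A.3 Encoder and decoder

By the Johnson–Lindenstrauss lemma [28], there is a linear map $\Pi$ into dimension $d=O(\Gamma)$ such that

$$\|u-u'\|_2\le\|\Pi u-\Pi u'\|_2\le2\|u-u'\|_2\qquad\text{for all }u,u'\in\mathcal N\cup\{0\}.$$

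Let $E(p)$ be the weighted average of the points $\Pi u$, $u\in\mathcal N$, with weights $(6\zeta_0-\|u-u(p)\|_2)_+$. The total weight is positive, so $E$ is continuous. Also $\|E(p)\|_2\le2$. Define

$$D_j(\theta):=\min_{u\in\mathcal N}\big\{\langle w_j,u^2\rangle+\|\theta-\Pi u\|_2\big\},$$

where $u^2$ is the entrywise square. This function is $1$-Lipschitz in $\|\cdot\|_2$, and hence in $\|\cdot\|_1$. For unit vectors $u,u'$,

$$|\langle w_j,u^2-u'^2\rangle|\le\tfrac12\|u^2-u'^2\|_1\le\|u-u'\|_2.\tag{10}$$

It follows that $D_j(\Pi u)=\langle w_j,u^2\rangle$ for $u\in\mathcal N$.

Fix $u_0\in\mathcal N$ with positive weight at $p$. Every other point with positive weight is within $12\zeta_0$ of $u_0$, so $\|E(p)-\Pi u_0\|_2\le24\zeta_0$. Combining this with (10) and (6),

$$|D_j(E(p))-\langle w_j,p\rangle|\le24\zeta_0+6\zeta_0+2\zeta_0=\zeta.\qquad∎$$

**Computation.** The algorithm needs only the decoders. A transcript has $O(K(\alpha^2+\alpha\beta)/\zeta_0^2)$ symbols, so the number of transcripts is

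$$\exp\big(O(K^3\zeta^{-4}\log S\,\log^2(SJ))\big).\tag{11}$$

Enumerating them with their $\mathbf Q$-probabilities gives $\mathcal N$ by greedy selection. We find $\Pi$ by drawing Gaussian matrices until one satisfies the required inequalities. The expected cost is polynomial in (11).

## Appendix B. Proof of Theorem 2

Kakutani's theorem gives $x\in\mathcal T(x,v)$. Take $\mu$ and $y$ from Lemma 2. The joint laws $x$ and $\mu[y]$ are within $\eta/(2H)$ in total variation, and this remains true when one agent's action is fixed. Payoffs lie in $[0,H]$, so $\mathrm{Reg}_i(\mu[y])\le2\eta$.

Draw $b^1,\dots,b^M$ independently from $\prod_iy_i$. Let $y_i'$ be the empirical law of $b_i^1,\dots,b_i^M$. For any $f:(\mathcal A\cup\{\perp\})^n\to[0,H]$, its mean $f(y')$ under $\prod_iy_i'$ is the average, over shifts $o\in\mathbb Z_M^n$, of

$$\frac1M\sum_{t\in\mathbb Z_M}f\big(b_1^{t+o_1},\dots,b_n^{t+o_n}\big).$$

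For a fixed shift, the $M$ terms are independent with mean $f(y)$. Convexity of the exponential and Hoeffding's lemma give, as in [29],

$$\Pr\big(|f(y')-f(y)|>\eta\big)\le2e^{-2M\eta^2/H^2}\le2(8nA)^{-2}.$$

Apply this to the $n(A+1)$ functions that give each agent's payoff under $\mu[b]$ and under each of its pure deviations. The probability that any of them moves by more than $\eta$ is below $1/2$. Since $\mathbb E|y'|=|y|\le R$, we also have $\Pr(|y'|>2R)\le1/2$. Some realization therefore has $|y'|\le2R$ and all regrets at most $4\eta$. ∎

## Appendix C. Proof of Theorems 3 and 4

### C.1 Bounding the estimation error

There are at most $N$ triples consisting of a pair $(h,s)$, a round and a probe. Once a round starts its probes are fixed, and the $m$ next states of each probe may be regarded as independent draws made in advance. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, a given empirical law has $\|\cdot\|_1$-error above $\xi$ with probability at most

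$$2^Se^{-m\xi^2/2}\le\delta/(2N).$$

We work on the event, of probability at least $1-\delta/2$, that all these errors are at most $\xi$.

If $|y|\le2R$ and $b\sim\prod_iy_i$, then

$$\Pr(|b|>k)\le e^{-k}\,\mathbb Ee^{|b|}\le e^{2(e-1)R-k}\le\xi .$$

Hence, at every closed pair and for every $x=\mu[y]$ with $\mu\in\mathcal D(\widetilde r)$ and $|y|\le2R$,

$$\|\widehat P_i^x(\cdot|a)-\overline P_i^x(\cdot|a)\|_1\le2\xi.\tag{12}$$

Each $s'$ in the support of $\widehat P_i^x(\cdot|a)$ was observed in the last round while agent $i$ played $a$. That round found no new entry, so $\widetilde r_i(a,s')=r_i(a,s')$. Thus *every estimate is unchanged if $\widetilde r$ is replaced by $r$*.

### C.2 Proof of Theorem 3

Backward induction shows $0\le\widehat V_{i,h}\le H-h+1$. At a closed pair, use the true kernel and the continuation values $v_i=\widehat V_{i,h+1}$. By Appendix C.1,

$$|\widehat Q_i^x(a)-\overline Q_i^x(a)|\le2H\xi,\tag{13}$$

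whether $\overline Q$ is computed with $\widetilde r$ or with $r$.

Apply Theorem 2 with $\widetilde r$. By (13), the selected candidate has estimated regret at most $4\eta+4H\xi$.

Now use (13) with $r$. Let $o_h(s)$ be the probability that $\pi$, started at $(h,s)$, visits an open pair. We claim that

$$V_{i,h}^{\dagger,\pi}(s)\le\widehat V_{i,h}(s)+(H-h+1)(4\eta+6H\xi),$$

$$V_{i,h}^{\pi}(s)\ge\widehat V_{i,h}(s)-(H-h+1)\,2H\xi-H\,o_h(s).$$

Both are immediate at an open pair. At a closed pair they follow by backward induction from the Bellman equations of agent $i$'s averaged MDP. The first inequality gains the estimated regret and one error (13) at each step. The second gains one error (13). Subtracting,

$$\texttt{NE-gap}(\pi)\le4H\eta+8H^2\xi+H\,o_1(s_1)=\tfrac23\epsilon+H\,o_1(s_1).$$

Every iteration except the last plays a probe, so there are at most $mN+1$ iterations. An iteration with $o_1(s_1)>\epsilon/(3H)$ returns its policy with probability at most $e^{-L\epsilon/(3H)}$. By the choice of $L$, the probability that this ever happens is at most $\delta/2$. The output is therefore an $\epsilon$-NE with probability at least $1-\delta$.

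The number of episodes is at most $(mN+1)L$. Theorem 1 and (2) give $\log|\Theta|=O(d_\star(\log n+\ell))$. Since $k=O(H^4\epsilon^{-2}\log S)$, we obtain (4). The running time follows from (4), (11) and the number of candidates, using

$$RM\log(nA+1)=O\big(H^8\epsilon^{-4}\log S\,\log^2(nA)\big).\qquad∎$$

### C.3 Proof of Theorem 4

Here the gap of a policy is its largest deviation gain over all agents and initial states. Use the simulator to run Step 1 at every state until it is closed. Let $\mathcal F$ be the family of stationary policies with $\pi(s)=\mu_s[y_s]$, where $\mu_s\in\mathcal D(\widetilde r(s,\cdot,\cdot))$ and $|y_s|\le R$.

For each member of $\mathcal F$, (3) defines an estimated averaged MDP for each agent, and hence an estimated gap. This gap is continuous in the corrections, which range over a compact set. Return a minimizer.

By (12) and the Bellman equation, the value of any policy of agent $i$ is estimated to within $2H\xi/(1-\gamma)=2H^2\xi$. So gaps are estimated to within $4H^2\xi$. This holds both for the true game and for the game with rewards $\widetilde r$.

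In the game with rewards $\widetilde r$, apply Kakutani's theorem to

$$\pi\mapsto\prod_s\mathcal T_s\big(\pi(s),\gamma V^\pi\big).$$

This is legitimate because $V^\pi$ is continuous in $\pi$ and $0\le\gamma V_i^\pi\le H-1$. At a fixed point, Lemma 2 shows that all averaged advantages are at most $\eta$. The performance difference lemma [11, Lemma 2] writes the gain from a unilateral deviation as $1/(1-\gamma)$ times an expected averaged advantage. The gap of the fixed point is therefore at most $H\eta$.

Lemma 2 also gives a member of $\mathcal F$ whose joint action law is within $\eta/(2H)$ of the fixed point, in total variation, at every state. By the Bellman equation, this changes each value by at most $H\eta/2$, including values under deviations. So some member of $\mathcal F$ has gap at most $2H\eta$ under $\widetilde r$. The returned policy then has true gap at most $2H\eta+8H^2\xi\le\epsilon$. ∎

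## Appendix D. Proof of Theorem 5

We reduce from the following lemma, which is proved in Appendix E.

**Lemma 3 (A hard vector field).** Let $d\ge80$ and $0<\sigma\le\min\{1/d,10^{-5}\}$. There is a random map $G:\mathbb R^d\to\mathbb R^d$ with these properties.

1. $G$ is $\sigma^{-4}$-Lipschitz in $\|\cdot\|_2$, and $G(z)=-z$ whenever $\|z\|_2\ge2$.
2. An algorithm that evaluates $G$ at most $\sigma^{-d/100}$ times outputs a point with $\|G(z)\|_2<\sigma^3/2$ with probability at most $1/10$.

### D.1 States and a norm

Let $d_3$ be the largest power of two that is at most $(8000\epsilon)^{-2}$. Set

$$d_2=\min\Big\{\Big\lfloor\frac S{2d_3}\Big\rfloor,\Big\lfloor\frac{\log n}{40\log(2d_3)}\Big\rfloor\Big\},\qquad d_1=\Big\lfloor\frac{\log S}{\log(2d_2d_3)}\Big\rfloor,$$

and let $d=d_1d_2d_3$, $\kappa=d_3^{-1/2}\ge8000\epsilon$ and $\sigma=n^{-1/200}$.

The hypotheses give $d_1,d_2\ge1$, $d_3\ge128$, $\sigma\le10^{-5}$ and $d\le\epsilon^{-2}\log S\log n\le1/\sigma$. So Lemma 3 applies. Considering the two cases in the definition of $d_2$, we have

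$$d\ge c\min\{S,\ \ell^{-2}\epsilon^{-2}\log S\log n\}.\tag{14}$$

View $z\in\mathbb R^d$ as a $d_1\times d_2$ array of blocks $z_{\alpha\beta}\in\mathbb R^{d_3}$, and define

$$\|z\|_*:=\max_\alpha\sum_\beta\|z_{\alpha\beta}\|_\infty .$$

Let $B_*$ be the unit ball of this norm. We have $d^{-1/2}\|z\|_2\le\|z\|_*\le d^{1/2}\|z\|_2$. The norm is the maximum of $J=d_1(2d_3)^{d_2}\le n^{1/20}$ linear functionals $\phi_j$. Each functional chooses a row $\alpha$ and one signed coordinate in every block of that row. With $\Phi z=(\langle\phi_j,z\rangle)_j$, we have $\|\Phi z\|_\infty=\|z\|_*$.

Fix a Hadamard matrix of order $d_3$. Consider the arrays that have exactly one nonzero block in each row, equal to a signed row of the Hadamard matrix. There are $(2d_2d_3)^{d_1}\le S$ such arrays, each of norm one. Assign them to distinct states, writing $\psi_s$ for the array of state $s$. Put $\psi_s=0$ at the remaining states.

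The convex hull of these arrays contains $\kappa B_*$. Indeed, the hull is a product over the rows $\alpha$, and each factor is symmetric. The coefficients of a block $z_{\alpha\beta}$ in the Hadamard basis have absolute sum at most $\sqrt{d_3}\|z_{\alpha\beta}\|_\infty$. For $z\in\kappa B_*$, these sums add up to at most one in each row. We can therefore fix a map $\Lambda:B_*\to\Delta(\mathcal S)$ with

$$\mathbb E_{s\sim\Lambda(z)}\,\psi_s=\kappa z .$$

### D.2 Two auxiliary maps

Define $g:\mathbb R^d\to B_*$ by

$$g(z):=\frac{G(z/\sigma)}{\max\{\|G(z/\sigma)\|_*,\ \sigma^5\}} .$$

Radial retraction onto a norm ball is $2$-Lipschitz, so $g$ is $2\sigma^{-11}$-Lipschitz in $\|\cdot\|_*$. We claim that

$$\|z-g(z)\|_*\le\tfrac12\quad\Longrightarrow\quad\|G(z/\sigma)\|_2<\sigma^3/2.\tag{15}$$

Suppose that the left side holds and the right side fails. Then $\|G(z/\sigma)\|_*\ge\sigma^5$, so $\|g(z)\|_*=1$ and $\|z\|_*\ge1/2$. It follows that $\|z/\sigma\|_2\ge2$, and so $g(z)=-z/\|z\|_*$. This gives $\|z-g(z)\|_*>1$, a contradiction.

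For $y\in\mathbb R^J$, let $Z_0(y)$ be a measurable choice of minimizer of $\|\Phi z-y\|_\infty$ over $z\in B_*$. Put $Z(y):=\mathbb E\,Z_0(y+U)$, where $U$ is uniform on $[-\frac1{20},\frac1{20}]^J$. The map $Z$ does not depend on $G$.

Suppose $z\in B_*$ and $\|y-\Phi z\|_\infty\le1/5$. Then both $\Phi z$ and $\Phi Z_0(y+U)$ are within $1/4$ of $y+U$. By convexity of the norm,

$$\|y-\Phi z\|_\infty\le\tfrac15\quad\Longrightarrow\quad\|Z(y)-z\|_*\le\tfrac12.\tag{16}$$

Also $\|Z(y)-Z(y')\|_*\le2\,\mathrm{TV}(y+U,y'+U)\le20\|y-y'\|_1$. Hence $F:=g\circ Z$ is Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_*$, with constant at most $\sigma^{-12}=n^{0.06}$.

### D.3 The game and its equilibria

Form $J$ groups of $n_0=\lfloor n/J\rfloor\ge n^{0.9}$ agents. Any remaining agents have zero reward and no effect on the transition. Agent $t$ of group $j$ has threshold $\vartheta_t=-1+(2t-1)/n_0$, actions $a\in\{\pm1\}$, and reward

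$$r_{j,t}(a,s')=\tfrac12+\tfrac a4\big(\langle\phi_j,\psi_{s'}\rangle-\kappa\vartheta_t\big)\in[0,1].$$

Let $Y_j(\mathbf a)$ be the average action of group $j$, and set

$$P(\cdot|s_1,\mathbf a):=\Lambda\big(F(Y(\mathbf a))\big).$$

The rewards do not depend on $G$. One evaluation of $G$ determines the whole distribution $P(\cdot|s_1,\mathbf a)$.

Let $x$ be an $\epsilon$-NE. Put $\bar y=\mathbb E_xY$ and $f=\Phi F(\bar y)\in[-1,1]^J$. Even when one agent's action is fixed, independence gives

$$\mathbb E\|Y-\bar y\|_1\le J/\sqrt{n_0}+2/n_0\le3n^{-0.4}.$$

Hence $\mathbb E\|F(Y)-F(\bar y)\|_*\le3n^{-0.34}\le1/40$. For agent $(j,t)$, the payoff of action $+1$ minus that of action $-1$ is therefore

$$\tfrac\kappa2\,(f_j-\vartheta_t+e)\qquad\text{for some }|e|\le1/40 .$$

If $|f_j-\vartheta_t|\ge1/20$, the action $\mathrm{sign}(f_j-\vartheta_t)$ is better by at least $\kappa/80$. The agent then plays the other action with probability at most $80\epsilon/\kappa\le1/100$. The remaining agents form a fraction at most $1/20+1/n_0$ of the group. The average of $\mathrm{sign}(f_j-\vartheta_t)$ over $t$ is within $2/n_0$ of $f_j$. Altogether,

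$$|\bar y_j-f_j|\le\frac1{50}+\frac1{10}+\frac4{n_0}\le\frac15\qquad\text{for all }j.$$

Let $\bar z=Z(\bar y)$, so that $F(\bar y)=g(\bar z)$. By (16), $\|\bar z-g(\bar z)\|_*\le1/2$. By (15), $\|G(\bar z/\sigma)\|_2<\sigma^3/2$.

The point $\bar z$ is computed from $x$ without evaluating $G$. By Lemma 3, a learner that succeeds with probability $1/2$ needs more than $\sigma^{-d/100}=n^{d/20000}$ episodes. Together with (14), this proves the theorem. ∎

## Appendix E. Auxiliary: proof of Lemma 3

All norms in this appendix are Euclidean. Let $T=\lfloor\sigma^{-d/80}\rfloor$ and $\varrho=\sigma^3$.

### E.1 A random curve

We first choose $T^3$ vectors in the unit ball with the following property:

> (∗) Every linear combination of at most six of the vectors has norm at least $\sigma$ times its largest absolute coefficient.

Draw the vectors independently from $[-d^{-1/2},d^{-1/2}]^d$. The points of the unit ball within distance $\sigma$ of a five-dimensional subspace lie in a box of volume $2^5(2\sigma)^{d-5}$. So a given vector is within $\sigma$ of the span of five others with probability at most $d^{d/2}\sigma^{d-5}\le\sigma^{d/4}$. Since $T^{18}\sigma^{d/4}<1$, a choice satisfying (∗) exists. Fix one, and divide it into layers $\mathcal V_1,\dots,\mathcal V_T$ of size $T^2$.

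Choose $v_k\in\mathcal V_k$ independently and uniformly. Put $v_0=0$ and $v_{-1}=-v_1$. Let $\bar\chi$ be the piecewise linear path with $\bar\chi(k)=v_k$, and define

$$\chi(t):=\int_{t-1/2}^{t+1/2}\bar\chi(t')\,dt',\qquad0\le t\le T-1 .$$

Then $\|\chi\|\le1$, $\|\chi'\|\le2$, and $\chi'$ is $4$-Lipschitz. On $[0,\frac12]$ we have $\chi(t)=tv_1$. If $k\ge1$ and $|t-k|\le\frac12$, then $\chi(t)$ and $\chi'(t)$ are combinations of $v_{k-1},v_k,v_{k+1}$. In that case $v_k$ has coefficient at least $\frac12$ in $\chi(t)$.

For $j\ge1$, let $c_j(t)$ be the sum of the coefficients of $v_j,\dots,v_T$ in $\chi(t)$. The corresponding sum for $\bar\chi$ is nondecreasing and has slope one on $[j-1,j]$. Hence $c_j$ is nondecreasing, $c_j(0)=0$, and $c_j'\ge\frac12$ on $[j-1,j]$. We deduce two estimates:

$$\|\chi(t)-\chi(t')\|\ge\frac\sigma{24}\min\{|t-t'|,1\},\tag{17}$$

$$\Big\|\frac{1-\omega}2\chi'(t)+\omega\chi(t)\Big\|\ge\frac\sigma{18}\qquad\text{for }t\ge\tfrac12,\ \omega\in[0,1].\tag{18}$$

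For (17), some $c_j$ changes by at least $\frac14\min\{|t-t'|,1\}$ between $t$ and $t'$. At most six coefficients change, so (∗) applies. In particular, $\|\chi'\|\ge\sigma/24$.

For (18), take $j$ with $t\in[j-1,j]$. The coefficients from index $j$ onward sum to at least $(1-\omega)/4$. Those from index $1$ onward sum to at least $\omega/2$. One of these sums is at least $1/6$, and at most three coefficients are nonzero, so (∗) applies again.

### E.2 The field

For $z$ within distance $4\varrho$ of the curve, let $t=t(z)$ be the parameter of a nearest point, and put $u=z-\chi(t)$. We first show that $t(z)$ is unique and locally Lipschitz.

Take two such points with $\|z-z'\|\le\varrho$, and let $w=\chi(t)-\chi(t')$. Then $\|w\|\le9\varrho<\sigma/24$, so (17) gives $|t-t'|\le24\|w\|/\sigma$. Optimality of $t$ gives $\langle u,\chi'(t)\rangle(t'-t)\le0$. By Taylor's theorem, $\langle u,-w\rangle\le8\varrho(t-t')^2$. Likewise $\langle u',w\rangle\le8\varrho(t-t')^2$. Since $w=z-z'-u+u'$,

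$$\|w\|^2\le\|z-z'\|\,\|w\|+9216\,\sigma\|w\|^2 .$$

Thus $\|w\|\le2\|z-z'\|$ and $|t-t'|\le48\|z-z'\|/\sigma$.

Let $X(t,\cdot)$ be the piecewise linear function with the following values, extended as a constant beyond $3\varrho$.

| Distance from the curve | $0$ | $\varrho$ | $2\varrho$ | $3\varrho$ |
|---|---|---|---|---|
| Value of $X(t,\cdot)$ | $\chi'(t)$ | $0$ | $-\min\{t,\frac12\}\chi'(t)$ | $-\chi(t)$ |

Define $G(z):=X(t,\|u\|)-u$ within distance $4\varrho$ of the curve, and $G(z):=-z$ at distance at least $3\varrho$. The two definitions agree where both apply. The local Lipschitz constant is at most $192/\sigma+2/\varrho+3\le\sigma^{-4}$. This proves property 1.

Next we show that $\|G(z)\|\ge\varrho/2$ unless $z$ is within $3\varrho$ of the curve and $t(z)=T-1$.

- At distance at least $3\varrho$ from the curve, $\|G(z)\|=\|z\|\ge3\varrho$, because $\chi(0)=0$.
- If $\|u\|\le\varrho/2$, then $\|G(z)\|\ge\sigma/48-\varrho/2\ge\varrho/2$.
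- If $2\varrho\le\|u\|\le3\varrho$ and $t\ge\frac12$, then (18) gives $\|G(z)\|\ge\sigma/18-3\varrho\ge\varrho/2$.
- In all other cases, $\|u\|>\varrho/2$ and $X$ is a multiple of $\chi'(t)$. If $0<t<T-1$, then $u\perp\chi'(t)$. If $t=0$, the multiple is nonnegative and $\langle u,\chi'(0)\rangle\le0$. Either way, $\|G(z)\|\ge\|u\|$.

### E.3 Counting evaluations

Reveal $v_1$ to the algorithm. A *vertex query* names some $w\in\mathcal V_k$. The answer is "no" if $w\ne v_k$. Otherwise it reveals $v_1,\dots,v_{\min\{k+2,T\}}$. We show that one vertex query simulates one evaluation of $G$.

Given $z$, call $w\in\mathcal V_k$ a *witness* if some possible curve with $v_k=w$ passes within $3\varrho$ of $z$ at a parameter in $[k-\frac12,k+\frac12]$. This notion does not depend on the actual curve. Query one witness, if there is any.

Suppose $z$ is within $3\varrho$ of the actual curve, and let $k'$ be an integer nearest to $t(z)$. If $k'=0$, the relevant piece of the curve is already known. If $k'\ge1$, then $v_{k'}$ is a witness, so some witness $w\in\mathcal V_k$ is queried. This $w$ has coefficient at least $\frac12$ in a combination of at most three vectors that lies within $6\varrho<\sigma/2$ of $\chi(t(z))$. By (∗), $w$ must also occur in $\chi(t(z))$. So $w=v_k$ with $|k-k'|\le1$, and the answer reveals $v_1,\dots,v_{k'+1}$.

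Thus, whenever $z$ is within $3\varrho$ of the curve, its nearest point lies on the revealed part after the query. Otherwise $z$ is also far from the revealed part, and $G(z)=-z$. In both cases the revealed part determines $G(z)$.

Count the algorithm's output as one more evaluation. By Appendix E.2, a successful output then reveals $v_T$. The total number of vertex queries is $q\le\sigma^{-d/100}+1\le T/4$.

Given the past, each unrevealed $v_k$ is uniform on the elements of $\mathcal V_k$ not yet excluded. The probability that some query to an unrevealed layer is answered positively is therefore at most $q/(T^2-q)\le1/10$. If this never happens, each query extends the revealed prefix by at most two. The prefix then has length at most $1+2q<T$, and the algorithm fails. This proves property 2. ∎
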